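# Round-Optimal Strategy Sampling in Combinatorial Congestion Games with Bounded-Elasticity Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Stackelberg control repeatedly evaluates the social cost at a Wardrop equilibrium. When the strategy family is huge, one would like to do this from sampled strategies. The existing guarantee for sampling assumes that an exact best response is drawn with non-negligible probability. We remove this assumption and determine how often the sampler must be adapted.

Consider one population, $n$ resources, at most $N$ strategies, and costs of elasticity at most $p$, such as degree-$p$ polynomials with nonnegative coefficients. Allow $m$ samples per round, where $\mathrm{poly}(n,p,\log N,1/\varepsilon)\le m\le N$. We show that
$$O\!\left(\frac{p\log N}{\varepsilon\log m}\right)$$
rounds suffice to obtain the equilibrium social cost to relative error $\varepsilon$ and the Beckmann potential to relative error $\varepsilon^2$. No smoothness constant, diameter or hit probability enters the bound. Each round needs one sweep of a decision diagram and one equilibrium computation on the strategies sampled so far.

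For small $\varepsilon$, $n\ge C(p\log N/\varepsilon)^3$ and $n\le m\le N^c$, we prove a lower bound of the same order. It holds even with arbitrary sampling weights and exact linear minimization oracles. It also holds for a leader who only has to choose between two parameter values.

## 1 Introduction

A leader who sets tolls or capacities must predict the equilibrium that selfish users will reach. In a combinatorial congestion game (CCG), the users choose paths, trees or tours from a family that is too large to list. Masiha, Elahi, Kiyavash and Thiran [12] showed that the leader can reach a Goldstein stationary point using only approximate equilibrium evaluations. They also proposed computing these equilibria from *sampled* strategies, because a sample from a decision diagram is much cheaper than an optimization over it. This paper determines what such sampling can achieve.

**Problem formulation.** The resource costs are known. The strategy family $\mathcal S$, of size at most $N$, is accessed in rounds. In each round an algorithm chooses sampling distributions based on what it has seen and receives $m$ strategies. We count rounds because changing the distribution requires a new sweep of the diagram, while a further sample requires only one walk through it.

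**Main challenge: useful strategies are rare.** The subsampled Frank–Wolfe method of [12] has error $O(1/(\kappa_mT))$ after $T$ steps. Here $\kappa_m$ is the probability that a batch contains an exact best response, and it can be as small as $m/N$. Stratifying by length helps on some families. It has no effect when all strategies have the same length, as Hamiltonian paths do.

**Prior work: softmin oracles and reweighting.** Sakaue and Nakamura [16] obtain error $O(L_{\rm sm}\log N/T^2)$ from exact softmin marginals. Their smoothness constant $L_{\rm sm}$ can be exponentially large, and they leave its removal open. Clarkson's reweighting method [6] has no such constant. Assadi [2] used it to approximate matchings with an error that decays as $1/T$. Appendix A discusses further work.

**Our approach: tilting by capped prices.** After each round we compute the equilibrium of the strategies seen so far and tilt the sampler towards strategies that would undercut it. A strong tilt is safe only if no strategy undercuts by much. We enforce this with a hierarchy of price caps, refreshed at geometrically spaced frequencies. The distortion caused by the caps is charged to progress already made. This gives a $1/T^2$ rate for the potential in relative error.

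**Contributions.**

- **Upper bound (Theorem 5.1).** For every strategy family and all costs of elasticity at most $p$, $O(p\log N/(\varepsilon\log m))$ rounds give relative error $\varepsilon$ in the social cost and $\varepsilon^2$ in the potential. The batch size $m\le N$ must exceed a fixed polynomial in $n$, $p$, $\log N$ and $1/\varepsilon$.
- **Lower bound (Theorem 5.2).** For small $\varepsilon$, sufficiently many resources and $n\le m\le N^c$, either guarantee requires $\Omega(p\log N/(\varepsilon\log m))$ rounds. The query model includes weighted sampling and exact linear minimization. Thus the factors $p/\varepsilon$ and $\log N/\log m$ necessarily multiply.
- **The leader's problem (Corollary 5.3).** When both theorems apply, the same tight bound holds for choosing a $(1+\varepsilon)$-optimal parameter from a list of between two and $n$ candidates.

Section 2 gives the model, Section 3 the algorithm, and Section 4 its implementation. Section 5 states the results, which are proved in Appendices B and C.

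## 2 Problem Setting

### 2.1 Combinatorial Congestion Games

A population of unit mass chooses among a nonempty family $\mathcal S$ of nonempty subsets of $[n]$. A bound $N\ge\max\{|\mathcal S|,3\}$ is known. A distribution $z$ on $\mathcal S$ induces the load $y(z)=\sum_Sz_S\mathbf 1_S$. For $g\in\mathbb R^n$ we write $g(S)=\sum_{i\in S}g_i$. Logarithms are natural unless a base is shown.

**Assumption 2.1 (Elasticity at most $p$).** Each cost $c_i:[0,1]\to\mathbb R_+$ is continuous, nondecreasing, and positive on $(0,1]$. For a known integer $p\ge1$, the ratio $c_i(x)/x^p$ is nonincreasing on $(0,1]$.

The affine costs in the experiments of [12, 16] have $p=1$. The standard BPR travel times have $p=4$.

### 2.2 Wardrop Equilibrium and Potential Minimization

The Beckmann potential is $f(y)=\sum_i\int_0^{y_i}c_i(u)\,du$. A distribution $z^\star$ is a Wardrop equilibrium exactly when $y^\star=y(z^\star)$ minimizes $f$ over the feasible loads [5]. Write
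$$f^\star=f(y^\star),\qquad \Phi=\sum_iy_i^\star c_i(y_i^\star).$$
The social cost $\Phi$ equals the cost of every strategy in use.

Between two minimizers of $f$, each $c_i$ must be constant. Hence the equilibrium cost vector and $\Phi$ are unique. Integrating $c_i(u)\ge(u/x)^pc_i(x)$ over $u\in[0,x]$ gives
$$\Phi\le(p+1)f^\star.\tag{1}$$
When the costs depend on a leader parameter $\theta\in\Theta$, we write $\Phi(\theta)$ and require Assumption 2.1 for every $\theta$.

### 2.3 Rounds and Tasks

**Definition 2.2 (Ranking query).** A ranking query submits a total order on $2^{[n]}$ and receives the first member of $\mathcal S$ in that order. A *round* consists of at most $m$ queries, chosen from the answers of earlier rounds and private randomness.

Ordering by $g(S)$ gives the exact linear minimization oracle (LMO). Ordering by $\xi_S/w(S)$, with independent standard exponentials $\xi_S$, gives a sample from $\mathcal S$ with probabilities proportional to any positive weight function $w$. Our algorithm uses only samples. Our lower bound allows all ranking queries and unlimited computation.

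We study three tasks.

- **Equilibrium:** output a distribution $z$ on $\mathcal S$ with $f(y(z))\le(1+\varepsilon^2)f^\star$.
- **Evaluation:** output $\widehat\Phi$ with $|\widehat\Phi-\Phi|\le\varepsilon\Phi$.
- **Control:** given a finite set $\Theta$, output $\theta$ with $\Phi(\theta)\le(1+\varepsilon)\min_\Theta\Phi$.

## 3 An Adaptive Sampling Algorithm

### 3.1 Restricted Equilibria and Prices

Let $W_t$ contain all strategies drawn in rounds $1,\dots,t$. Let $y_t$ be an equilibrium load of the game restricted to $W_t$, and set
$$f_t=f(y_t),\qquad g_t=\nabla f(y_t),\qquad \lambda_t=\langle g_t,y_t\rangle=\min_{S\in W_t}g_t(S)>0.$$
The values $f_t$ are nonincreasing.

A *price* is a pair $\pi=(\lambda,g)\in\mathbb R_+\times\mathbb R^n_+$. We define
$$\pi(S)=\lambda-g(S),\qquad \operatorname{gain}(\pi)=\max_{S\in\mathcal S}\pi(S).$$
Round $t$ produces the price $\pi_t=(\lambda_t,g_t)$. Its *violators* are the profitable deviations $V_t=\{S\in\mathcal S:\pi_t(S)>0\}$.

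We use two operations on prices:
$$(\lambda,g)\wedge(\lambda',g')=\big(\min\{\lambda,\lambda'\},\max\{g,g'\}\big),\qquad \operatorname{Rel}_\gamma(\lambda,g)=\big(\lambda+\gamma\bar\lambda,(1-\gamma)g\big).$$
The maximum is coordinatewise, and the algorithm fixes the scale $\bar\lambda$. Note that $(\pi\wedge\pi')(S)\le\min\{\pi(S),\pi'(S)\}$.

### 3.2 Tracks and Caps

The rounds are partitioned in advance into *tracks*. Fix $\Lambda\ge2$. A round $t$ on track $I$ draws $m$ independent strategies from
$$\mu_t(S)\ \propto\ \Lambda^{\sum_{s\in I,\,s<t}a_s(S)}.\tag{2}$$
It then computes $\pi_t$ and records a score function $a_t$. All tracks share the set $W_t$.

The algorithm maintains prices $\chi_0,\chi_1,\dots$, called *caps*. Put $\eta_k=4^{-k}\bar\lambda$ and $\gamma_k=4^{-k}/3$. For an integer parameter $r$, a *level-$k$ block* consists of $12r$ rounds with
$$\tilde\pi_t=\pi_t\wedge\chi_k,\qquad a_t(S)=\tilde\pi_t(S)/\eta_k.$$

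**Algorithm 1 (Tilted-Equilibrium).**

1. Run $128pr$ warm-up rounds on one track, with $a_t(S)=\pi_t(S)/\lambda_t$. Let $\bar\lambda$ be twice the last $\lambda_t$, and set $\chi_0=(\bar\lambda,0)$.
2. For each phase $J=1,\dots,\lceil\log_4(1/\varepsilon)\rceil$, open a new *main track* and set $E=384p\,4^J$. For each epoch $e=0,\dots,E-1$:
   - **Refresh.** For $k=1,\dots,J$ in order, if $2^{J-k}$ divides $e$, run a level-$(k-1)$ block on a new track. Set $\chi_k=\operatorname{Rel}_{\gamma_k}\bar\pi$, where $\bar\pi$ is the average of that block's prices $\tilde\pi_t$.
   - **Advance.** Run a level-$J$ block on the main track.
3. Return the last restricted equilibrium and its social cost.

## 4 Implementing the Sampler

Every score is affine in $\mathbf 1_S$. So (2) is a softmin distribution, $\mu_t(S)\propto e^{-w(S)}$, for an explicit $w\in\mathbb R_+^n$.

Suppose $\mathcal S$ is stored as a zero-suppressed decision diagram (ZDD). One bottom-up sweep computes the standard weighted counts [16]:
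$$Z(\top)=1,\qquad Z(\bot)=0,\qquad Z(v)=Z(\mathrm{lo}(v))+e^{-w_{\mathrm{label}(v)}}Z(\mathrm{hi}(v)).$$
A walk from the root that takes the lo-arc with probability $Z(\mathrm{lo}(v))/Z(v)$ returns an exact sample from $\mu_t$.

A round therefore costs $O(N_{\rm ZDD}+mn)$ arithmetic operations, plus one convex program over the explicit list $W_t$. We assume real arithmetic and exact solutions of these programs. Their size does not depend on the ZDD.

## 5 Theoretical Analysis

### 5.1 Convergence Without an Optimizer-Mass Assumption

**Theorem 5.1 (Upper bound).** Let Assumption 2.1 hold, and let $\varepsilon,\delta\in(0,1)$ and $\Lambda\ge2$. Choose
$$r=\left\lceil\log_\Lambda\frac{10^5pN}{\varepsilon\delta}\right\rceil,\qquad \bar T=\frac{10^5pr}{\varepsilon},\qquad m\ge(n+1)\Lambda\bar T.$$
Algorithm 1 stops after $T\le\bar T$ rounds. With probability at least $1-\delta$,
$$f_T\le(1+\varepsilon^2)f^\star\qquad\text{and}\qquad|\lambda_T-\Phi|\le\varepsilon\Phi.$$
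In particular, suppose $(C_0np\log N/\varepsilon)^2\le m\le N$ for a sufficiently large universal constant $C_0$. Then $\Lambda=\sqrt m$ and $\delta=1/(3n)$ give $T=O(p\log N/(\varepsilon\log m))$.

The proof is in Appendix B.

**Short strategies.** If all strategies have at most $\ell_{\max}$ resources, we may take $N=(n+1)^{\ell_{\max}}$ and $\Lambda=n+1$. When $p/(\varepsilon\delta)$ is polynomial in $n$, this gives $O(p\,\ell_{\max}/\varepsilon)$ rounds, whatever the number of resources.

**Use in the zeroth-order outer loop.** The outer loop of [12] needs mean-square load error at most $\varepsilon_y^2$. Under their quadratic-growth assumption, the squared load error is at most a problem constant times the potential gap. If $f^\star$ is bounded over $\Theta$, it suffices to take $\varepsilon$ proportional to $\varepsilon_y$ and $\delta$ proportional to $\varepsilon_y^2$. Up to problem constants, an evaluation then takes $O(\varepsilon_y^{-1}\log(N/\varepsilon_y))$ rounds, in place of $O(\varepsilon_y^{-2}/\kappa_m)$ subsampled steps.

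### 5.2 A Matching Lower Bound

**Theorem 5.2 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $p\ge1$ be an integer, and suppose
$$0<\varepsilon\le c,\qquad n\ge C\,(p\log N/\varepsilon)^3,\qquad n\le m\le N^c.$$
Consider an algorithm that makes $m$ ranking queries per round. Suppose it solves Equilibrium, Evaluation, or Control with $|\Theta|=2$, with probability at least $2/3$, on every game with $n$ resources and at most $N$ strategies that satisfies Assumption 2.1. Then it needs at least
$$c\,\frac{p\log N}{\varepsilon\log m}$$
rounds in the worst case. This holds even if every cost is a constant or a multiple of $x^p$.

The proof is in Appendix C. The hard instance hides a chain of $\Theta(p/\varepsilon)$ links. Each link lies behind $\Theta(\log N/\log m)$ levels of decoys, and a round can uncover only one level.

**Corollary 5.3 (Round complexity).** In the regime of Theorem 5.2, with $m\ge n^4$ and $2\le|\Theta|\le n$, each of the three tasks has round complexity
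$$\Theta\!\left(\frac{p\log N}{\varepsilon\log m}\right).$$

A sampler with fixed weights can draw all its samples in one round. In the regime of Theorem 5.2 it therefore needs $N^{\Omega(1)}$ samples, however the weights are chosen.

**Scope.** The lower bound concerns query access, so it does not cover algorithms that inspect a ZDD directly. Tightness is not claimed when $n$ is below the stated threshold. The Control result concerns finite candidate sets. The constants have not been optimized, and we report no experiments.

## Appendix A Related Work

**Sampling and reweighting.** Subsampled Frank–Wolfe was analyzed in [10] and extended to nonuniform samplers in [12]. Re-solving over all generated strategies is simplicial decomposition [17]. Lemma B.1 is the sampling lemma of [6, 8], and Lemma B.2 adapts Clarkson's weight argument to real-valued scores. Trading larger samples for fewer rounds appears in [2, 3], and reweighting is applied to approximate optimization in [2, 15]. Our warm-up follows this line of work. The new parts of the upper bound are the caps and their amortized analysis.

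**Acceleration without width.** Accelerated rates that do not depend on the scale of the data are known for packing LPs [1] and nonnegative least squares [7]. These coordinate methods work with an explicit list of columns, which here would be all of $\mathcal S$. The method of [16] handles implicit families and is differentiable in $\theta$, but depends on a smoothness constant. Ours gives up differentiability, which a zeroth-order leader does not need.

**Lower bounds.** Klein and Young [11] bound the iterations of Dantzig–Wolfe methods. Revealing a hidden structure one level per round is the method of [4, 9, 13], and our chain is modelled on Nesterov's worst-case quadratic [14]. We add decoys that defeat arbitrary rankings while carrying almost no equilibrium flow.

## Appendix B Proof of Theorem 5.1

### B.1 Auxiliary Lemmas

**Lemma B.1 (Few violators).** Conditionally on the earlier rounds, $\mathbb E\,\mu_t(V_t)\le(n+1)/(m+1)$.

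*Proof.* Draw $X_1,\dots,X_{m+1}$ independently from $\mu_t$. Call $j$ *critical* if $X_j$ violates the equilibrium price of $W_{t-1}\cup\{X_i:i\ne j\}$.

By Carathéodory's theorem, an equilibrium load of $W_{t-1}\cup\{X_1,\dots,X_{m+1}\}$ is a convex combination of at most $n+1$ entries of this list. Deleting any other $X_j$ leaves that load optimal. The equilibrium price is then unchanged, so $j$ is not critical.

Thus at most $n+1$ indices are critical. By exchangeability, each index is critical with probability $\mathbb E\,\mu_t(V_t)$. ∎

Call round $t$ *admissible* if $a_t\le1$ on $V_t$ and $a_t\le0$ on $\mathcal S\setminus V_t$.

**Lemma B.2 (Bounded total score).** Algorithm 1 uses at most $\bar T$ rounds. With probability at least $1-\delta$, every track $I$ whose rounds are all admissible satisfies
$$\sum_{t\in I}a_t(S)\le r\qquad\text{for all }S\in\mathcal S.\tag{3}$$

*Proof.* A phase has $E$ main blocks and $\sum_{k\le J}E/2^{J-k}<2E$ refresh blocks. The values of $E$ over all phases sum to at most $2048p/\varepsilon$. So there are at most $128pr+36r\cdot2048p/\varepsilon\le\bar T$ rounds and at most $10^4p/\varepsilon$ tracks.

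For a track $I$, let $P_I=\prod_{t\in I}(1+\Lambda\mu_t(V_t))$. Lemma B.1 and iterated conditioning give
$$\mathbb EP_I\le(1+1/\bar T)^{\bar T}<3.$$
By Markov's inequality and a union bound, $NP_I\le\Lambda^r$ for all tracks, except with probability at most $(10^4p/\varepsilon)\cdot3N\Lambda^{-r}\le\delta$.

The total weight in (2) starts at $|\mathcal S|\le N$. An admissible round multiplies it by at most $1+\Lambda\mu_t(V_t)$. Hence, on an admissible track, the final weight of each strategy is at most $NP_I\le\Lambda^r$. This is (3). ∎

From now on we work on the event of Lemma B.2.

Define the convex nondecreasing functions
$$\varphi_i(v)=\max_{x\in[0,1]}\Big\{vx-\int_0^xc_i\Big\},$$
and let $\operatorname{val}(\lambda,g)=\lambda-\sum_i\varphi_i(g_i)$. The maximum defining $\varphi_i(g_{t,i})$ is attained at $y_{t,i}$, so $\operatorname{val}(\pi_t)=f_t$. Taking $x=y_i^\star$ in the definition gives, for every price $\pi$,
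$$\operatorname{val}(\pi)-f^\star\le\sum_Sz^\star_S\,\pi(S).\tag{4}$$

Capping $\pi_t$ by $\chi=(\lambda,g)$ lowers its value by
$$\mathcal L_t(\chi):=f_t-\operatorname{val}(\pi_t\wedge\chi)=(\lambda_t-\lambda)_++\sum_i\big(\varphi_i(g_i)-\varphi_i(g_{t,i})\big)_+.$$
This formula shows that $\mathcal L_t$ is convex and satisfies
$$\mathcal L_t(\chi\wedge\chi')\le\mathcal L_t(\chi)+\mathcal L_t(\chi'),\qquad\mathcal L_t(\operatorname{Rel}_\gamma\chi)\le\mathcal L_t(\chi).\tag{5}$$

The next lemma says that prices can move by a relative amount $\gamma$ only if the potential drops.

**Lemma B.3 (Price stability).** Let $s\le t$ and $\gamma\in(0,1]$. Then
$$|\lambda_t-\lambda_s|\le\gamma\lambda_s+\frac{2p}{\gamma}(f_s-f_t).\tag{6}$$
This also holds with $(\Phi,f^\star)$ in place of $(\lambda_t,f_t)$. If $\lambda_s\le\bar\lambda$, then
$$\mathcal L_t(\operatorname{Rel}_\gamma\pi_s)\le\frac{2p}{\gamma}(f_s-f_t).\tag{7}$$

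*Proof.* Fix $i$ and write $c=c_i$, $x=y_{s,i}$ and $x'=y_{t,i}$. Put
$$D_i=\int_{x'}^x\big(c(u)-c(x')\big)\,du\ \ge0,$$
$$A_i=x\big((1-\gamma)c(x)-c(x')\big)_+,\qquad B_i=x\big(c(x')-(1+\gamma)c(x)\big)_+.$$
At most one of $A_i$ and $B_i$ is positive.

Suppose $A_i>0$. For $u\in[(1-\gamma/p)x,x]$, Assumption 2.1 gives
$$c(u)\ge(1-\gamma/p)^pc(x)\ge(1-\gamma)c(x)>c(x').$$
This interval therefore lies in $[x',x]$, and $D_i\ge(\gamma/p)A_i$.

Suppose $B_i>0$. Assumption 2.1 gives $x'>(1+\gamma)^{1/p}x$, and $c\le(1+\gamma)c(x)$ on $[x,(1+\gamma)^{1/p}x]$. This interval has length at least $x\log(1+\gamma)/p\ge\gamma x/(2p)$. Hence $D_i\ge(\gamma/2p)B_i$.

Let $A=\sum_iA_i$, $B=\sum_iB_i$ and $G=\langle g_t,y_s\rangle-\lambda_t$. Since $W_s\subseteq W_t$, we have $G\ge0$. Also $f_s-f_t=G+\sum_iD_i$. Therefore
$$A+B+G\le\frac{2p}{\gamma}(f_s-f_t).\tag{8}$$
The definitions of $A_i$ and $B_i$ give
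$$(1-\gamma)\lambda_s-A\ \le\ \langle g_t,y_s\rangle=\lambda_t+G\ \le\ (1+\gamma)\lambda_s+B.\tag{9}$$
Inequalities (8) and (9) imply (6). We used only $W_s\subseteq W_t$, so $W_t$ may be replaced by $\mathcal S$.

For (7), inequality (9) gives $(\lambda_t-\lambda_s-\gamma\bar\lambda)_+\le B$. When $v\le c(x)$, the maximum defining $\varphi_i(v)$ is attained in $[0,x]$. So $\varphi_i$ has slope at most $x$ in this range, and
$$\big(\varphi_i((1-\gamma)c(x))-\varphi_i(c(x'))\big)_+\le A_i.$$
Thus $\mathcal L_t(\operatorname{Rel}_\gamma\pi_s)\le A+B$, and (8) finishes the proof. ∎

### B.2 Convergence

**Step 1: the warm-up.** The warm-up rounds are admissible because $g_t\ge0$. By (3) and (4), they satisfy $\sum_t(f_t-f^\star)/\lambda_t\le r$. So some warm-up round $s$ has
$$f_s-f^\star\le\frac{\lambda_s}{128p}.$$
Apply (6) with $\gamma=1/8$. It shows that $\Phi$ and all $\lambda_t$ with $t\ge s$ lie in $[\tfrac34\lambda_s,\tfrac54\lambda_s]$. Hence $\bar\lambda\in[\tfrac32\lambda_s,\tfrac52\lambda_s]$. From the end of the warm-up onwards,
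$$\lambda_t\le\bar\lambda\le4\Phi,\qquad f_t-f^\star\le\frac{\bar\lambda}{128p}.\tag{10}$$

**Step 2: every cap satisfies $\operatorname{gain}(\chi_k)\le\eta_k$.** This holds for $\chi_0$. We use induction over the refreshes.

A block whose cap has this property is admissible, since $\tilde\pi_t(S)\le\min\{\pi_t(S),\chi_k(S)\}$. Applying (3) to a block that refreshes $\chi_k$ gives
$$\operatorname{gain}(\bar\pi)\le\frac{r\,\eta_{k-1}}{12r}=\frac{\eta_k}3.$$
The first component of $\bar\pi$ is at most $\bar\lambda$ by (10). Hence, for every $S$,
$$\chi_k(S)\le(1-\gamma_k)\bar\pi(S)+2\gamma_k\bar\lambda\le\eta_k.$$
In particular, all rounds are admissible and (3) holds on every track.

**Step 3: charging the caps to progress.** Fix a phase $J$. Let $h$ and $h'$ be the potential gaps at its start and at its end.

For each $k\le J$, split the epochs into consecutive intervals of length $2^{J-k}$. The cap $\chi_k$ is refreshed exactly in the first epoch of each interval. Let $\Delta_k(e)$ be the total decrease of $f_t$ during the interval containing epoch $e$. The intervals are disjoint, so
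$$\sum_e\Delta_k(e)\le2^{J-k}h.\tag{11}$$

Let $t$ be a main-track round in epoch $e$. Every refresh of $\chi_{k-1}$ is followed by one of $\chi_k$, so the current $\chi_k$ was built from the current $\chi_{k-1}$. The map $\operatorname{Rel}_\gamma$ is affine and commutes with $\wedge$. Therefore $\chi_k$ is an average of prices
$$\operatorname{Rel}_{\gamma_k}\pi_s\wedge\operatorname{Rel}_{\gamma_k}\chi_{k-1}$$
over rounds $s<t$ in the same interval as $t$. Convexity, (5) and (7) give
$$\mathcal L_t(\chi_k)\le6p\,4^k\Delta_k(e)+\mathcal L_t(\chi_{k-1}).$$
Also $\mathcal L_t(\chi_0)=0$ by (10). Summing over $k$, averaging over the main track, and using (11), we obtain
$$\operatorname{avg}_t\mathcal L_t(\chi_J)\le\frac{6ph}{E}\sum_{k=1}^J4^k2^{J-k}\le\frac{12p\,4^Jh}{E}=\frac h{32}.\tag{12}$$

**Step 4: progress in one phase.** The main track has $12rE$ rounds. By (3) and (4),
$$\operatorname{avg}_t\operatorname{val}(\tilde\pi_t)-f^\star\le\frac{\eta_J}{12E}=\frac{\bar\lambda}{4608p\,16^J}.$$
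We have $f_t=\operatorname{val}(\tilde\pi_t)+\mathcal L_t(\chi_J)$, and $f_t$ is nonincreasing. With (12), this gives
$$h'\le\frac h{32}+\frac{\bar\lambda}{4608p\,16^J}.$$
By induction from (10), the gap after phase $J$ is at most $\bar\lambda/(128p\,16^J)$.

**Step 5: conclusion.** The last phase has $4^{-J}\le\varepsilon$. By (1) and (10), $\bar\lambda\le8pf^\star$, so $f_T-f^\star\le\varepsilon^2f^\star$. Next, (6) with $\gamma=4^{-J}/8$ gives
$$|\Phi-\lambda_T|\le\frac{4^{-J}\bar\lambda}8+16p\,4^J\cdot\frac{\bar\lambda}{128p\,16^J}=\frac{4^{-J}\bar\lambda}4\le\varepsilon\Phi.$$

For the last statement of the theorem, a large $C_0$ ensures $\Lambda=\sqrt m\ge10^5p/(\varepsilon\delta)$. Then $r\le2+2\log N/\log m\le4\log N/\log m$. It also ensures $(n+1)\bar T\le\sqrt m$, which is the required condition on $m$. ∎

## Appendix C Proofs of Theorem 5.2 and Corollary 5.3

We construct two random families $\mathcal S^-\subseteq\mathcal S^+$ with the same costs. Their equilibria differ, but few rounds cannot distinguish them.

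### C.1 The Construction

**Parameters.** Take $c\le10^{-7}$ and set
$$L=\Big\lfloor\frac p{10^5\varepsilon}\Big\rfloor\ge p+1,\qquad R=\Big\lfloor\frac{\log N}{10\log m}\Big\rfloor\ge1,\qquad T=(L-1)R.$$
Then $T\ge c\,p\log N/(\varepsilon\log m)$, and we show that $T$ rounds do not suffice. Let
$$d=\lceil1024L^2\log N\rceil,\quad\ell=\lceil8\log N\rceil,\quad K=\lceil12\log m\rceil,\quad q=(16L+\ell)RK,$$
and let $M_i=m^{3(R-i)+4}$ for $i\in[R]$. Since $RK=O(\log N)$, a large $C$ ensures
$$2dL+\ell qL+2\le n,\qquad100TK\le m,\qquad100Lq\le m.$$

**Resources.** Put $\omega=10^{-3}$, $\bar y=1-1/L$ and $\beta=\omega(p+1)/\bar y$. The layer index $j$ ranges over $0,\dots,L-1$ and is read modulo $L$. Each cost is the derivative, with respect to the load $y$, of the potential term below.

| Resource | Normalized load $x$ | Potential term |
|---|---|---|
| link $(j,a,\sigma)$, with $a\in[d]$, $\sigma=\pm1$ | $Ly$ | $x^{p+1}/(2dL)$ |
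| tag $(j,a,b)$, with $a\in[\ell]$, $b\in\mathbb Z_q$ | $Lqy$ | $x^{p+1}/(\ell qL)$ |
| road | $y/\bar y$ | $\omega x^{p+1}$ |
| bypass | – | $\beta y$ |

Any remaining resources are unused and have constant cost.

**Strategies.** Let $U=\{\pm1\}^d\times\{\pm1\}^d\times\mathbb Z_q^\ell$. For $(u,v,\tau)\in U$, the layer-$j$ strategy $[j;u,v,\tau]$ uses:

- the links $(j-1,a,-u_a)$ and $(j,a,v_a)$ for all $a\in[d]$;
- the tags $(j,a,\tau_a)$ for all $a\in[\ell]$;
- the road, except that the source strategies below use the bypass instead.

Draw $v_0,\dots,v_{L-1}\in\{\pm1\}^d$ and $\tau_1,\dots,\tau_{L-1}\in\mathbb Z_q^\ell$ uniformly and independently. In the following list, $b$ ranges over $\mathbb Z_q$ and $\sigma$ over $\pm1$. All further random choices are independent.

- **Source:** $[0;\sigma\mathbf1,v_0,b\mathbf1]$.
- **Neutral:** $[j;\sigma\mathbf1,\sigma\mathbf1,b\mathbf1]$ for every $j$.
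- **Chain:** $[j;v_{j-1},v_j,\tau_j+b\mathbf1]$ for $1\le j\le L-2$, and $[L-1;v_{L-2},\sigma v_{L-1},\tau_{L-1}+b\mathbf1]$.
- **Decoys:** for each layer $j\ge1$ and level $i\in[R]$, draw $K$ uniform tags of layer $j$, called *traps*. For each trap, draw $M_i$ strategies $[j;v_{j-1},v,\tau]$, with $(v,\tau)$ uniform subject to using that trap.
- **Background:** let $H=mM_1=m^{3R+2}$. Include each $[j;u,v,\tau]$ with $j\ge1$ independently with probability $\vartheta=m^3H/|U|\le1$.

The family $\mathcal S^+$ contains all these strategies. The family $\mathcal S^-$ is defined in the same way without the chain strategies of layer $L-1$.

At most $2TKM_1+4Lq\le H$ strategies are listed outside the background. Let $\mathcal G$ be the event that $|\mathcal S^+|\le N$ and that every neutral or background strategy $[j;u,v,\tau]$ satisfies
$$|\langle u,v_{j-1}\rangle|\le\frac d{16L},\qquad|\langle v,v_j\rangle|\le\frac d{16L}.\tag{13}$$

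By Markov's inequality, with probability at least $0.99$ the background has at most $100Lm^3H\le m^4H$ members. In that case $|\mathcal S^+|\le2m^{3R+6}\le N$. The neutral and background strategies are independent of the vectors $v_j$. By Hoeffding's inequality, each bound in (13) fails with probability at most $2N^{-2}$. Hence $\Pr(\mathcal G)\ge0.98$.

### C.2 The Two Equilibria Differ

**Lemma C.1 (Gap).** The optimal potential $f^+$ and the social cost $\Phi^+$ of $\mathcal S^+$ are deterministic. On $\mathcal G$, the corresponding values for $\mathcal S^-$ satisfy
$$f^-\ge(1+8\varepsilon^2)f^+,\qquad\Phi^-\ge(1+8\varepsilon)\Phi^+.$$

*Proof.* **Step 1: the potential.** Let $\psi(x)=x^{p+1}-1-(p+1)(x-1)\ge0$. For a distribution $z$, let $\zeta$ be its mass on source strategies.

Each strategy uses $2d$ links and $\ell$ tags. So the normalized loads average to $1$ over the links, and also over the tags. It follows that
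$$f(y(z))=f_0+\Psi+\omega\,\psi\Big(\frac{1-\zeta}{\bar y}\Big),\qquad\Psi:=\operatorname{avg}_{\rm links}\psi(x)+\operatorname{avg}_{\rm tags}\psi(x),\tag{14}$$
where $f_0=2+\omega+\beta/L\le3$. Every potential term except that of the bypass is homogeneous of degree $p+1$. The social cost of $z$ is therefore
$$(p+1)f(y(z))-p\beta\zeta.\tag{15}$$

**Step 2: the family $\mathcal S^+$.** Spread mass $1/L$ uniformly over the source strategies, and mass $1/L$ uniformly over the chain strategies of each other layer. All normalized loads equal $1$, so this is an equilibrium by (14). Thus
$$f^+=f_0,\qquad\Phi^+=(p+1)f_0-p\beta/L\le3(p+1).$$

**Step 3: source mass is expensive in $\mathcal S^-$.** For $x\ge0$ and $s\ge-1$, Young's inequality gives
$$(p+1)(1+s)x\le x^{p+1}+p(1+s)^{1+1/p}.$$
Since $(1+s)^{1/p}\le1+s/p$, this implies
$$\psi(x)\ge(p+1)s(x-1)-s^2.\tag{16}$$

Let $\alpha=(p+1)/(32L)\le1/32$. Assign $s=2\alpha\sigma v_{j,a}$ to link $(j,a,\sigma)$ when $j\le L-2$. Assign $s=2\alpha\ell$ to every trap, and $s=0$ to all other links and tags. There are at most $LRK$ traps, so the choice of $q$ gives
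$$\operatorname{avg}_{\rm links}s+\operatorname{avg}_{\rm tags}s\le\frac\alpha{8L},\qquad\operatorname{avg}_{\rm links}s^2+\operatorname{avg}_{\rm tags}s^2\le8\alpha^2.$$

The sum $\operatorname{avg}_{\rm links}sx+\operatorname{avg}_{\rm tags}sx$ is the expectation, for $[j;u,v,\tau]$ drawn from $z$, of
$$\frac\alpha d\langle v,v_j\rangle\mathbb 1[j\le L-2]-\frac\alpha d\langle u,v_{j-1}\rangle\mathbb 1[j\ge1]+2\alpha\cdot\#\{\text{traps used}\}.$$
This expression is:

- at least $\alpha$ on source strategies;
- at least $0$ on the chain strategies of layers $1,\dots,L-2$;
- at least $0$ on decoys, because each uses a trap;
- at least $-\alpha/(8L)$ on neutral and background strategies, by (13).

Averaging (16), we get $\Psi\ge(p+1)\alpha\big(\zeta-\tfrac1{4L}\big)-8\alpha^2$. In particular,
$$\zeta\ge\frac3{4L}\quad\Longrightarrow\quad\Psi\ge\frac{(p+1)^2}{128L^2}.\tag{17}$$

**Step 4: the equilibrium of $\mathcal S^-$.** The uniform distribution on neutral strategies has $\Psi=0$ and $\zeta=0$. By Taylor's theorem and $L\ge p+1$, its potential exceeds $f_0$ by
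$$\omega\,\psi\Big(1+\frac1{L-1}\Big)\le\frac{6\omega(p+1)^2}{L^2}<\frac{(p+1)^2}{128L^2}.$$
By (17), every equilibrium of $\mathcal S^-$ therefore has $\zeta<3/(4L)$. Its normalized road load is at least $1+1/(4L)$.

Now $\psi(1+t)\ge p^2t^2/2$ for $t\ge0$. So (14) and (15) give
$$f^--f^+\ge\frac{\omega p^2}{32L^2},\qquad\Phi^--\Phi^+\ge\frac{p\beta}{4L}\ge\frac{\omega p}{12L}\,\Phi^+.$$
The claims follow from $f^+\le3$ and $p/L\ge10^5\varepsilon$. ∎

### C.3 The Two Families Are Hard to Distinguish

Let $\nu$ be the uniform distribution on pairs $(v,\tau)$. We identify the strategies $[j;v_{j-1},v,\tau]$ with these pairs and call them the *fibre* of layer $j$.

**Lemma C.2 (Decoys meet every large set).** Fix a layer $j\ge1$, a level $i$, and a set $A$ of pairs with $\nu(A)\ge2/M_i$. With probability at least $1-m^{-3}$, some level-$i$ decoy of layer $j$ lies in $A$.

*Proof.* Call a tag $(j,a,b)$ *bad* if $\nu(\tau_a=b\mid A)<1/(2q)$. Let $\xi_a$ be the fraction of bad tags in position $a$. The law of $\tau_a$ given $A$ has total variation distance at least $\xi_a/2$ from uniform.

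Pinsker's inequality, and superadditivity of relative entropy with respect to a product measure, give
$$\sum_a\frac{\xi_a^2}2\le\mathrm{KL}\big(\nu(\cdot\mid A)\,\|\,\nu\big)=\log\frac1{\nu(A)}\le\log N.$$
By Cauchy–Schwarz, the fraction of bad tags is at most $\sqrt{2\log N/\ell}\le1/2$.

For a tag that is not bad, Bayes' rule gives $\nu(A\mid\tau_a=b)\ge\nu(A)/2\ge1/M_i$. So each trap produces a decoy in $A$ with probability at least $\frac12(1-e^{-1})\ge\frac14$. The traps are independent, and $(3/4)^K\le m^{-3}$. ∎

**Lemma C.3 (Indistinguishability).** Run a $T$-round algorithm on $\mathcal S^+$ and on $\mathcal S^-$ with the same random coins. With probability at least $0.99$, all answers agree.

*Proof.* Fix the coins. Write each round as $t=(j-1)R+i$, with $1\le j\le L-1$ and $i\in[R]$. Let $\mathcal S_t$ consist of:

- the source, neutral and background strategies;
- the chain strategies and decoys of all layers below $j$;
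- the decoys of layer $j$ with level at most $i$.

In the *ideal run*, round $t$ is answered from $\mathcal S_t$. A query *passes* a set if it ranks that set strictly before the answer. We have $\mathcal S_t\subseteq\mathcal S^-\subseteq\mathcal S^+$. So if the ideal run passes no member of $\mathcal S^+$, both real runs coincide with it.

A member of $\mathcal S_t$ cannot be passed in round $t$. This leaves two cases.

**Case 1: a strategy of a later layer is passed.** Condition on everything except the background. Scan each ranking in order, and reveal a strategy's background indicator when a scan first reaches it. Each newly revealed indicator equals one with probability $\vartheta$, and a one ends the scan. There are at most $mT$ scans, so the expected number of revealed indicators is at most $mT/\vartheta$. This also bounds the expected number of passed strategies in layers $1,\dots,L-1$.

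A given chain strategy or decoy of layer $j\ge2$ is uniform on $U$. It is independent of the first $(j-1)R$ ideal rounds, because these involve neither $v_{j-1}$ nor the random choices of layer $j$. It is therefore passed in those rounds with probability at most $mT/(\vartheta|U|)=T/(m^2H)$. Summing over at most $H$ strategies gives $T/m^2$.

**Case 2: a strategy of the current layer is passed.** Consider one query in round $t=(j-1)R+i$. Condition on the earlier rounds and on $v_{j-1}$. Let $A$ be the shortest initial segment of the fibre, in the submitted order, with $\nu(A)\ge2/M_i$.

The pairs defining the level-$i$ decoys are independent of this conditioning. By Lemma C.2, one of them lies in $A$, except with probability $m^{-3}$. When one does, the passed part of the fibre has measure less than $2/M_i$.

The remaining strategies of layer $j$ are its chain strategies and its decoys of level above $i$. Their number is at most
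$$2q+K\sum_{i'>i}M_{i'}\le\frac{3KM_i}{m^3}.$$
Each is uniform on the fibre, conditionally on $v_{j-1}$ and on the ideal run through round $t$. So the query passes one of them with probability at most $(1+6K)/m^3$. Summing over all $mT$ queries gives at most $7KT/m^2$.

The two cases together have probability at most $8KT/m^2\le0.01$. ∎

### C.4 Proof of Theorem 5.2

We first check that, on $\mathcal G$, no output is correct for both families. Each case uses Lemma C.1.

- **Equilibrium.** A correct output for $\mathcal S^+$ has potential below $f^-$. It cannot be a distribution on $\mathcal S^-$.
- **Evaluation.** We have $(1+\varepsilon)\Phi^+<(1-\varepsilon)\Phi^-$.
- **Control.** Let $\theta=0$ select the costs above. All strategies have size $2d+\ell+1$. Let $\theta=1$ give every resource the constant cost $(1+3\varepsilon)\Phi^+/(2d+\ell+1)$, so that $\Phi(1)=(1+3\varepsilon)\Phi^+$ in both games. The only correct answer is $0$ for $\mathcal S^+$ and $1$ for $\mathcal S^-$.

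Suppose a $T$-round algorithm succeeds with probability at least $2/3$ on every permitted game. Run it on both families with shared coins. With probability at least $\Pr(\mathcal G)/3>0.3$, the event $\mathcal G$ holds and both outputs are correct. The outputs must then differ, which contradicts Lemma C.3. ∎

### C.5 Proof of Corollary 5.3

The lower bounds follow from Theorem 5.2, after duplicating the candidate $\theta=1$ if necessary.

For the upper bounds, give each run of Algorithm 1 a batch of $m'=\lfloor m/n\rfloor\ge n^3$ samples. For large $C$, the last statement of Theorem 5.1 applies with accuracy $\varepsilon/3$, and $\log m'\ge\frac12\log m$. One run solves Equilibrium and Evaluation.

For Control, run the algorithm for all $\theta\in\Theta$ in parallel and return the parameter with the smallest estimate. With probability at least $2/3$, all runs succeed. The returned parameter is then optimal within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎
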